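# A Short Proof of the Regret Bounds for Probabilistic Label Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In extreme multi-label classification, a few relevant labels have to be found among a very large number of candidates. Probabilistic label trees (PLTs) reduce this task to binary estimation problems placed in the nodes of a tree. The main theoretical result of Jasinska-Kobus et al. (2020) is that the surrogate regrets of these problems control the $L_1$ estimation error of a PLT, its regret for macro- and micro-averaged linear-fractional metrics, and its regret for precision@$k$. We give a short, self-contained proof of this result. A telescoping identity for the observed labels yields one linear inequality, and each bound follows by substituting a suitable function into it. The bounds also become tighter. In particular, the weight of a node in the precision@$k$ bound drops from twice the number of labels below it to at most one.

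## 1 Introduction

Systems for document tagging, product recommendation, or advertising often choose among millions of labels. Evaluating a separate model for each label is then too expensive. A standard remedy is to place the labels in the leaves of a tree and to score each of them by a product of probabilities along its path. For multi-class problems, this idea leads to hierarchical softmax (Morin and Bengio, 2005) and conditional probability trees (Beygelzimer et al., 2009). Its multi-label counterpart is the *probabilistic label tree* (PLT) of Jasinska et al. (2016).

Each node of a PLT is trained on its own binary problem, usually with a surrogate such as the logistic loss. The whole tree is judged by a different criterion, for example the F-measure or precision@$k$. One therefore needs to know that good node classifiers make a good tree. Jasinska-Kobus et al. (2020) established this for every tree, every distribution, and a broad family of metrics. In this paper, we simplify the proof of their result.

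### 1.1 Main contribution

We first describe the new proof and then relate it to earlier work.

#### 1.1.1 Consistency and regret bounds

The result of Jasinska-Kobus et al. (2020) has four parts: their Theorem 3 on the $L_1$ error, Theorems 4 and 5 on macro- and micro-averaged metrics, and Theorem 7 on precision@$k$. We prove all four in their original generality, with node weights that are never larger.

The original proof starts from the factorization of the true label probabilities. It bounds the error of one label at one instance, converts this bound to the training distributions of the nodes, and sums over labels. Linear-fractional metrics are then reduced to cost-sensitive classification, while precision@$k$ receives a separate conditional bound. Both arguments refer to the form of an optimal classifier. This route takes eight auxiliary statements (Lemmas 1–3, Corollary 1, Theorems 2 and 6, and Propositions 5 and 6 of that paper).

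We use one lemma. It rests on the observation that *the observed label vector is itself the output of a PLT*, namely the one whose nodes return their binary targets. The difference between a label and its estimate therefore telescopes into node residuals, each present only on the examples used to train its node. We multiply this identity by an arbitrary bounded function of the instance and take the expectation. For the $L_1$ error this function is a sign, and for the regrets it is the difference of two classifiers.

The factorization of the true probabilities, the label-wise and conditional bounds, the cost-sensitive regret, and the description of the optimal classifiers all become unnecessary. The only outside tool is the Cauchy–Schwarz inequality.

#### 1.1.2 Relation to existing proofs

The closest arguments are the path bounds of Beygelzimer et al. (2009), Wydmuch et al. (2018), and Jasinska-Kobus et al. (2020). Conditioning our identity on the instance and taking absolute values gives back the path bound of the last two papers. Telescoping along an observed trajectory is familiar from the performance difference lemma of Kakade and Langford (2002). Futami et al. (2026) use a decomposition over the nodes of a multi-class label tree to study calibration.

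Testing a residual against functions of the instance is the viewpoint of multiaccuracy and outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Comparing a plug-in rule with a competitor under the estimated probabilities is standard; see, for example, Schultheis et al. (2024, Lemma D.1). To linearize a ratio we clear its denominator. This step goes back to Dinkelbach (1967), and we keep it from the analysis of Kotłowski and Dembczyński (2017), on which the original proof relies. Della Vecchia (2026) gives a recent plug-in analysis of such metrics in the binary case, under regularity assumptions that are not needed here.

We claim none of these devices as new. Our contribution is to apply the telescoping to the observed labels of a PLT and to keep all signs until the terms have been grouped by node. This removes the intermediate steps and sharpens the bounds.

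### 1.2 Organization of the paper

Section 2 fixes the setting, and Section 3 recalls the PLT model. Section 4 contains the lemma and the complete proofs of the four bounds. Section 5 concludes. The appendix proves an additional consequence for precision@$k$, which the main proof does not use.

## 2 Problem statement

Let $(x,y)$ follow an arbitrary distribution $\mathbf P$ on $\mathcal X\times\{0,1\}^m$, where $y_j=1$ means that label $j\in[m]=\{1,\dots,m\}$ is relevant to the instance $x$. We write $\eta_j(x)=\mathbb E[y_j\mid x]$. All functions of $x$ are measurable, and we usually omit their argument.

A *classifier* is a map $h:\mathcal X\to\{0,1\}^m$. For a performance metric $M$, with larger values preferred, the *regret* of $h$ is
$$
\mathrm{reg}_M(h)=\sup_g M(g)-M(h).
$$
The supremum runs over all classifiers, except for precision@$k$, where it runs over those that always predict exactly $k$ labels.

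## 3 Probabilistic label trees (PLTs)

Fix a finite rooted tree with node set $V$, root $r$, and $m$ leaves, which we identify with the labels. Let $\mathrm{pa}(v)$ be the parent of $v$ and $L_v$ the set of labels in the subtree of $v$. Let $\mathrm{Path}(j)$ be the set of nodes from the root to leaf $j$, both included.

The target of node $v$ is $z_v=\max_{j\in L_v}y_j$. With the convention $z_{\mathrm{pa}(r)}=1$, we have
$$
z_j=y_j\ \text{ for every leaf } j,\qquad z_v=z_{\mathrm{pa}(v)}\,z_v\ \text{ for every node } v. \tag{1}
$$

### 3.1 Training

Node $v$ learns to predict $z_v$ from the examples with $z_{\mathrm{pa}(v)}=1$. We write
$$
\pi_v=\mathbf P(z_{\mathrm{pa}(v)}=1),\qquad
\mathbb E_v[\,\cdot\,]=\mathbb E[\,\cdot\mid z_{\mathrm{pa}(v)}=1],\qquad
p_v(x)=\mathbb E_v[z_v\mid x].
$$
Training produces an estimate $q_v:\mathcal X\to[0,1]$ of $p_v$. No normalization across siblings is assumed. Throughout, a product with a zero factor is read as zero, so nodes with $\pi_v=0$ contribute nothing to the bounds.

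### 3.2 Prediction

The PLT estimates $\eta_j$ by
$$
\hat\eta_j=\prod_{v\in\mathrm{Path}(j)}q_v .
$$
Given thresholds $\tau\in[0,1]^m$, the classifier $h_\tau$ predicts label $j$ exactly when $\hat\eta_j>\tau_j$. Given $k\in[m]$, the classifier $h_{@k}$ predicts $k$ labels with the largest $\hat\eta_j$, with ties broken arbitrarily.

## 4 Statistical analysis of PLTs

We begin with the surrogate losses and the lemma. We then apply the lemma to the $L_1$ error, to the generalized performance metrics, and to precision@$k$. Every statement holds for any tree, distribution, and node classifiers.

### 4.1 Strongly proper composite losses

A loss $\ell$ with an invertible link $\psi$ is *$\lambda$-strongly proper composite*, for $\lambda>0$, if
$$
\mathbb E_{z\sim\mathrm{Bernoulli}(p)}\big[\ell(z,\psi(q))-\ell(z,\psi(p))\big]\ \ge\ \frac\lambda2\,(p-q)^2
\qquad\text{for all } p,q\in[0,1].
$$
The logistic, squared, and exponential losses are examples (Agarwal, 2014).

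Let node $v$ use a scoring function $f_v$, so that $q_v=\psi^{-1}(f_v)$. Its surrogate regret $\mathrm{reg}_\ell(f_v)$ is the left-hand side above, evaluated at $(p_v(x),q_v(x))$ and averaged under $\mathbb E_v$. By definition, therefore,
$$
\mathbb E_v\big[(p_v-q_v)^2\big]\le\frac2\lambda\,\mathrm{reg}_\ell(f_v). \tag{2}
$$
We state our bounds in terms of
$$
\varepsilon_v=\pi_v\sqrt{\tfrac2\lambda\,\mathrm{reg}_\ell(f_v)} .
$$
Jasinska-Kobus et al. (2020) state theirs in terms of $\bar\varepsilon_v=\sqrt{\tfrac2\lambda\,\pi_v\,\mathrm{reg}_\ell(f_v)}$. Since $\pi_v\le1$, we have $\varepsilon_v\le\bar\varepsilon_v$.

**Lemma 1.** *Let $s_1,\dots,s_m:\mathcal X\to\mathbb R$, and let $w_v$, $v\in V$, be real numbers such that $\big|\sum_{j\in I}s_j(x)\big|\le w_v$ for all $x$ and all $I\subseteq L_v$. Then*
$$
\mathbb E\sum_{j=1}^m s_j\,(y_j-\hat\eta_j)\ \le\ \sum_{v\in V}w_v\,\varepsilon_v .
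$$

*Proof.* For $v\in\mathrm{Path}(j)$, let $Q_{v,j}\in[0,1]$ be the product of $q_u$ over the nodes $u\in\mathrm{Path}(j)$ strictly below $v$. Then
$$
y_j-\hat\eta_j
=\sum_{v\in\mathrm{Path}(j)}\big(z_vQ_{v,j}-z_{\mathrm{pa}(v)}\,q_vQ_{v,j}\big)
=\sum_{v\in\mathrm{Path}(j)}z_{\mathrm{pa}(v)}\,(z_v-q_v)\,Q_{v,j}. \tag{3}
$$
Indeed, $q_vQ_{v,j}=Q_{\mathrm{pa}(v),j}$ for $v\ne r$, so the first sum telescopes to $z_j-q_rQ_{r,j}=y_j-\hat\eta_j$. The second equality follows from (1).

Put $S_v=\sum_{j\in L_v}s_jQ_{v,j}$, which is a function of $x$ alone. It lies between the sum of the negative and the sum of the positive $s_j$, $j\in L_v$, so $|S_v|\le w_v$. Multiply (3) by $s_j$, sum over $j$, and take the expectation:
$$
\begin{aligned}
\mathbb E\sum_{j}s_j(y_j-\hat\eta_j)
&=\sum_v\pi_v\,\mathbb E_v\big[(z_v-q_v)S_v\big]\\
&=\sum_v\pi_v\,\mathbb E_v\big[(p_v-q_v)S_v\big]
\ \le\ \sum_v\varepsilon_v\sqrt{\mathbb E_v[S_v^2]} .
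\end{aligned} \tag{4}
$$
The second equality conditions on $x$, and the inequality is Cauchy–Schwarz together with (2). The claim follows from $|S_v|\le w_v$. ∎

### 4.2 $L_1$ estimation error

**Theorem 1.** *For any weights $W_1,\dots,W_m\ge0$,*
$$
\frac1m\sum_{j=1}^mW_j\,\mathbb E|\eta_j-\hat\eta_j|\ \le\ \frac1m\sum_{v\in V}\varepsilon_v\sum_{j\in L_v}W_j .
$$

*Proof.* Apply Lemma 1 with $s_j=W_j\,\mathrm{sign}(\eta_j-\hat\eta_j)$ and $w_v=\sum_{j\in L_v}W_j$. Conditioning on $x$ gives $\mathbb E[s_j(y_j-\hat\eta_j)]=W_j\,\mathbb E|\eta_j-\hat\eta_j|$. ∎

Replacing $\varepsilon_v$ by $\bar\varepsilon_v$ gives Theorem 3 of Jasinska-Kobus et al. (2020). The condition $W_j\ge0$ is implicit there: their proof uses it, and negating the weights would reverse the inequality.

If we skip Cauchy–Schwarz in (4) and use $|S_v|\le w_v$ directly, the lemma holds with $\pi_v\mathbb E_v|p_v-q_v|$ in place of $\varepsilon_v$. The same proof then gives their Theorem 2, which does not involve a surrogate loss.

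### 4.3 Generalized classification performance metrics

We treat both averaging schemes at once. For a nonempty set of labels $J\subseteq[m]$, define the average false positives and false negatives
$$
\mathrm{FP}_J(h)=\frac1{|J|}\sum_{j\in J}\mathbb E[h_j(1-y_j)],\qquad
\mathrm{FN}_J(h)=\frac1{|J|}\sum_{j\in J}\mathbb E[(1-h_j)y_j],
$$
and the linear-fractional metric
$$
\Psi_J(h)=\frac{A(h)}{B(h)}
=\frac{a_0+a_1\mathrm{FP}_J(h)+a_2\mathrm{FN}_J(h)}{b_0+b_1\mathrm{FP}_J(h)+b_2\mathrm{FN}_J(h)} .
$$
Its micro- and macro-averaged versions are
$$
\Psi_{\mathrm{micro}}=\Psi_{[m]},\qquad \Psi_{\mathrm{macro}}=\frac1m\sum_{j=1}^m\Psi_{\{j\}} .
$$
This family includes Hamming accuracy, the $F_\beta$-measure, the Jaccard similarity, and the AM metric.

We make the two assumptions of the original result. First, $B(h)\ge\gamma>0$ for every $h$. Second, the ratio is non-increasing in FP and FN, that is, its partial derivatives $(a_i-b_i\Psi_J(h))/B(h)$, $i=1,2$, are non-positive for every $h$. The coefficients and $\gamma$ may depend on $\mathbf P$ and on $J$.

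Let $\Psi_J^*=\sup_g\Psi_J(g)$, which is finite because $A$ is bounded and $B\ge\gamma$. Set
$$
c_i=b_i\Psi_J^*-a_i\quad(i=1,2),\qquad c=c_1+c_2,\qquad C_J=\frac c\gamma,\qquad \alpha_J=\frac{c_1}{c},
$$
with $\alpha_J=0$ if $c=0$. Letting $\Psi_J(h)\to\Psi_J^*$ in the second assumption shows that $c_1,c_2\ge0$. Hence $\alpha_J\in[0,1]$ and $c_1=c\,\alpha_J$.

**Theorem 2.** *With the label-wise thresholds $\tau_j=\alpha_{\{j\}}$,*
$$
\mathrm{reg}_{\Psi_{\mathrm{macro}}}(h_\tau)\ \le\ \frac1m\sum_{v\in V}\varepsilon_v\sum_{j\in L_v}C_{\{j\}} .
$$
*With the common threshold $\tau_1=\dots=\tau_m=\alpha_{[m]}$,*
$$
\mathrm{reg}_{\Psi_{\mathrm{micro}}}(h_\tau)\ \le\ \frac{C_{[m]}}m\sum_{v\in V}|L_v|\,\varepsilon_v .
$$

*Proof.* Fix $J$, and let $h$ threshold $\hat\eta_j$ at $\alpha_J$ for all $j\in J$. Put
$$
D(g)=\Psi_J^*B(g)-A(g)=B(g)\big(\Psi_J^*-\Psi_J(g)\big).
$$
Since $B$ is positive and bounded, $\inf_gD(g)=0$. Up to an additive constant, $D$ equals $c_1\mathrm{FP}_J+c_2\mathrm{FN}_J$, and $c_2y_j-c_1(1-y_j)=c\,(y_j-\alpha_J)$. Thus, for every classifier $g$,
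$$
\begin{aligned}
D(h)-D(g)&=\frac c{|J|}\,\mathbb E\sum_{j\in J}(g_j-h_j)(y_j-\alpha_J)\\
&\le\frac c{|J|}\,\mathbb E\sum_{j\in J}(g_j-h_j)(y_j-\hat\eta_j)
\ \le\ \frac c{|J|}\sum_v|J\cap L_v|\,\varepsilon_v .
\end{aligned}
$$
The first inequality holds because $(g_j-h_j)(\hat\eta_j-\alpha_J)\le0$ by the definition of $h_j$. The second is Lemma 1 with $s_j=g_j-h_j$ on $J$, $s_j=0$ elsewhere, and $w_v=|J\cap L_v|$. Letting $D(g)\to0$ and dividing by $B(h)\ge\gamma$, we obtain
$$
\Psi_J^*-\Psi_J(h)\le\frac{C_J}{|J|}\sum_v|J\cap L_v|\,\varepsilon_v .
$$
The case $J=[m]$ is the micro bound. Averaging over the singletons $J=\{j\}$ gives the macro bound, since $\sup_g\Psi_{\mathrm{macro}}(g)\le\frac1m\sum_j\Psi^*_{\{j\}}$. ∎

Thresholds chosen to maximize the metric perform at least as well as those in the theorem. With $\varepsilon_v\le\bar\varepsilon_v$, this proves Theorems 4 and 5 of Jasinska-Kobus et al. (2020), whose constants $C_j$ and $C$ are our $C_{\{j\}}$ and $C_{[m]}$.

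### 4.4 Precision@$k$

For a classifier $g$ that always predicts exactly $k$ labels, the expected precision@$k$ is
$$
p@k(g)=\frac1k\,\mathbb E\sum_{j=1}^mg_jy_j .
$$

**Theorem 3.** *For any $k\in[m]$,*
$$
\mathrm{reg}_{p@k}(h_{@k})\ \le\ \sum_{v\in V}\min\Big\{1,\frac{|L_v|}k\Big\}\,\varepsilon_v .
$$

*Proof.* Let $h=h_{@k}$, let $g$ predict exactly $k$ labels, and put $s_j=(g_j-h_j)/k$. Since $h$ selects the largest estimates, $\sum_js_j\hat\eta_j\le0$. Therefore
$$
p@k(g)-p@k(h)=\mathbb E\sum_js_jy_j\le\mathbb E\sum_js_j(y_j-\hat\eta_j). \tag{5}
$$
For $I\subseteq L_v$, both $\sum_{j\in I}g_j$ and $\sum_{j\in I}h_j$ lie between $0$ and $\min\{k,|L_v|\}$. So Lemma 1 applies with $w_v=\min\{1,|L_v|/k\}$. Taking the supremum over $g$ finishes the proof. ∎

Theorem 7 of Jasinska-Kobus et al. (2020) bounds the same regret by $\sum_v2|L_v|\,\bar\varepsilon_v$, and so follows at once. At the root, for example, the weight falls from $2m$ to $1$.

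Inequality (4) also gives a bound in terms of
$$
R=\sum_{v\in V}\pi_v\,\mathrm{reg}_\ell(f_v),
$$
which is the excess risk of the total training loss $\sum_vz_{\mathrm{pa}(v)}\,\ell(z_v,f_v(x))$.

**Proposition 1.** *If every path from the root to a leaf has at most $d$ nodes, then*
$$
\mathrm{reg}_{p@k}(h_{@k})\le2\sqrt{dR/\lambda}.
$$
*The factor $2$ cannot be replaced by a smaller universal constant.*

The proof is in Appendix A. For a balanced tree, the number of labels enters this bound only through a factor of order $\sqrt{\log m}$. A square-root dependence on the depth already appears in the pointwise multi-class bound of Beygelzimer et al. (2009). With the constant $2\sqrt2$, the inequality can also be derived from the conditional bounds of Wydmuch et al. (2018).

## 5 Summary

We derived the regret bounds for probabilistic label trees from one identity, which writes the residual of a label as a combination of node residuals. The $L_1$ error, the macro- and micro-averaged metrics, and precision@$k$ each follow by one substitution into the resulting inequality. For any fixed tree and distribution, all these bounds vanish with the surrogate regrets of the nodes, which is the consistency of PLTs. The proof also replaces $\sqrt{\pi_v}$ by $\pi_v$ in every bound and caps the node weights for precision@$k$ at one.

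Like the original result, our analysis concerns exact thresholding and exact top-$k$ prediction. It does not cover approximate inference such as beam search.

## A Proof of the result from Section 4.4

*Proof of Proposition 1.* Take $g$, $h$, and $s_j$ as in the proof of Theorem 3. Then $|S_v|\le1$ and $\sum_j|s_j|\le2$. Each label belongs to at most $d$ of the sets $L_v$, so
$$
\sum_v\pi_v\,\mathbb E_v[S_v^2]=\mathbb E\sum_vz_{\mathrm{pa}(v)}S_v^2
\le\mathbb E\sum_v|S_v|\le\mathbb E\sum_v\sum_{j\in L_v}|s_j|\le2d .
$$
By (5), (4), and Cauchy–Schwarz over the nodes,
$$
p@k(g)-p@k(h)\le\sum_v\sqrt{\tfrac2\lambda\pi_v\,\mathrm{reg}_\ell(f_v)}\,\sqrt{\pi_v\,\mathbb E_v[S_v^2]}
\le\sqrt{2R/\lambda}\,\sqrt{2d}.
$$
This proves the bound.

To show that the constant is optimal, take $k=1$, a single instance, and the loss $\ell(z,f)=(z-f)^2$ with the identity link. Then $\lambda=2$ and $\mathrm{reg}_\ell(f_v)=(p_v-q_v)^2$. Use a perfect binary tree with $d=n+1\ge2$, in which labels $1$ and $2$ lie under different children of the root. Let $v_0=r,v_1,\dots,v_n$ be the path to label $2$, and let $\delta>0$ be small.

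Label $1$ is always relevant. To generate the other labels, attempt the steps $v_{i-1}\to v_i$ in order, each failing independently with probability $2\delta$. If none fails, label $2$ is relevant. If the first failure occurs at step $i\ge2$, one fixed label in the subtree of the sibling of $v_i$ is relevant. No other label is relevant. Thus $p_v=1$ on $\mathrm{Path}(1)$, and $p_{v_i}=1-2\delta$ for $i\ge1$.

Set $q_v=1-\delta$ at the $2n$ non-root nodes of these two paths. Elsewhere set $q_v=p_v$, or $q_v=0$ if $\pi_v=0$. Then $R\le2n\delta^2$ and $\hat\eta_1=\hat\eta_2=(1-\delta)^n$, while every other estimate is at most $2\delta$. For small $\delta$, the PLT may therefore predict label $2$, with regret $1-(1-2\delta)^n$. Hence
$$
\frac{\mathrm{reg}_{p@1}(h_{@1})}{\sqrt{dR/\lambda}}\ \ge\ \frac{1-(1-2\delta)^n}{\delta\sqrt{n(n+1)}}\ \xrightarrow[\ \delta\to0\ ]{}\ 2\sqrt{\frac n{n+1}},
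$$
and this limit tends to $2$ as $n\to\infty$. ∎
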